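# Gaussian and Bootstrap Approximation over Sparsely Convex Sets: Leveraging the Number of Supports

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mode-specific change point tests for matrix time series accept the null hypothesis when every row or column of every CUSUM matrix lies in a convex set. The acceptance region is thus an intersection of $Q$ convex sets in $\mathbb R^p$, each involving at most $s$ coordinates, with $Q$ far below $\binom ps$. We ask how many observations this restriction saves.

We first show that the largest Gaussian surface area of an intersection of $Q$ convex cylinders with $s$-dimensional bases has exact order $(s\log eQ)^{1/4}+(\log eQ)^{1/2}$. We then consider $N$ independent observations with sub-exponential coordinates, whose covariance is nondegenerate on unions of two supports. The Gaussian and multiplier bootstrap approximations hold uniformly over such sets once $N$ exceeds $s\min\{s\log(eQ),p\}$ by a polylogarithmic factor. Explicit collections on which the bootstrap fails show that this is optimal up to logarithms.

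For polynomially many supports, the requirement is $s^2$ up to logarithms, and nondegeneracy on single supports suffices. The Gaussian approximation also holds under geometric near-epoch dependence. For independent errors, we apply these results to change point tests with arbitrary convex aggregation along rows and columns.

## 1. Introduction

Economic panels are often recorded as matrices, such as indicators by country or demand by region and hour. A structural break in such data may be confined to a few rows or columns. Zhang and Chan (2024) exploit this by aggregating CUSUM statistics within each row or column, and then maximizing over rows, columns and time. As in the vector case (Yu and Chen, 2021), critical values come from a Gaussian multiplier bootstrap.

The justification rests on Gaussian approximation over $s$-sparsely convex sets. This class was introduced by Chernozhukov et al. (2017) and studied under dependence by Chang et al. (2024). Zhang and Chan refine it by requiring the supports to belong to a collection $\mathcal I$. Their bounds allow $s$ to diverge, but do not involve the size $Q$ of $\mathcal I$. The rows of a matrix are treated like the collection of all $s$-subsets, and their Theorem 1 needs at least $N\gg s^{39/2}$. This leaves a natural question: *how does the sample size needed for calibration depend on the number of supports?*

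Two extreme cases are well understood. For $s=1$ the sets are rectangles, and rates near $N^{-1/2}$ are now known without covariance restrictions (Chernozhukov et al., 2026; Lopes and Masini, 2026). For $Q=1$ they are the convex sets of $\mathbb R^s$. There, Fang and Koike (2024) weakened the condition $N\gg s^{7/2}$ of Bentkus (2003) to $N\gg s^{5/2}$, up to logarithms. Ling (2026) and Zhilova (2026) have since removed the factor $s^{1/4}$ from the classical bound, and the latter determines optimal rates under moment conditions. We claim nothing new in either extreme case.

Between the extremes, the standard method replaces each convex set by a polytope. The number $m$ of facets then satisfies $\log m\gtrsim s$ however small $Q$ is, and the projections of an observation can be of size $\sqrt s$. Even a rectangle bound of the sharp form $\sqrt s(\log m)^{3/2}N^{-1/2}$ therefore needs $N\gg s^4$. Treating the set as an arbitrary convex subset of $\mathbb R^p$ needs $N\gg p^2$, which is again $s^4$ for the rows of a square matrix.

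We make three contributions.

First, we determine the maximal Gaussian surface area of these sets as a function of $s$ and $Q$. The answer interpolates between the $s^{1/4}$ of Ball (1993) and Nazarov's $\sqrt{\log Q}$.

Second, we show that for independent sub-exponential data, nondegenerate on pairs of supports, both approximations hold beyond
$$N_*=s\min\{s\log(eQ),\,p\}$$
observations, up to logarithms. For rows and columns this is $s^2$, with arbitrary correlation between different supports.

Third, we show that $N_*$ cannot be lowered for the bootstrap by more than a logarithmic factor, even for standard Gaussian data.

Section 2 treats the geometry, and Section 3 gives the approximation bounds and their converses. Section 4 returns to change point tests, and Section 5 discusses limitations. All proofs are in the Supplementary Material, where borrowed techniques are credited.

## 2. The geometry of generalized sparsely convex sets

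### 2.1 The class of sets

Let $\mathcal I=\{J_1,\dots,J_Q\}$ consist of distinct nonempty subsets of $\{1,\dots,p\}$, each with at most $s$ elements.

**Definition 1** (Zhang and Chan, 2024). The class $\mathcal A_{\rm sp}(s,\mathcal I)$ consists of the Borel sets $\bigcap_{q\le Q}A_q$, where $A_q\subset\mathbb R^p$ is convex and membership in $A_q$ depends only on the coordinates in $J_q$.

Standardizing a correlated Gaussian vector turns the coordinate subspaces $\mathbb R^{J_q}$ into subspaces in arbitrary position. So let $E_1,\dots,E_Q\subset\mathbb R^p$ be any subspaces of dimension at most $s$. For countably many unit vectors $u_j\in\bigcup_qE_q$ and numbers $a_j$, put
$$A^h=\{x:u_j^\top x\le a_j+h\text{ for all }j\},\qquad A=A^0 .$$
Every intersection of closed convex cylinders with bases in $E_1,\dots,E_Q$ has this form, and $A^h$ contains the Euclidean $h$-neighborhood of $A$.

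### 2.2 Sharp anti-concentration

Let $\Phi$ denote standard Gaussian measure, and set
$$\Lambda=\min\left\{\sqrt{s\log(eQ)}+\log(eQ),\ \sqrt p\right\}.$$

**Theorem 1.** For every such $A$ and all $\lambda,h>0$:

(a) $|\Phi(\lambda A)-\Phi(A)|\le4\Lambda|\log\lambda|$.

(b) $\Phi(A^h)-\Phi(A)\le5h\sqrt\Lambda$. In particular, the Gaussian surface area of $A$ is at most $5\sqrt\Lambda$.

Conversely:

(c) If the $E_q$ are mutually orthogonal and $s$-dimensional, some such $A$ has Gaussian surface area at least $c\{(s\log eQ)^{1/4}+(\log eQ)^{1/2}\}$, where $c>0$ is universal.

**Remark 1** (Earlier bounds). Ball's inequality, applied in the span of the $E_q$, gives $(sQ)^{1/4}$. Bounds through the Gaussian width of the facet normals (arXiv:2612.24214) give $(s+\log Q)^{1/2}$. For the $s$ rows of an $s\times s$ matrix, both are of order $s^{1/2}$, whereas the true order is $(s\log s)^{1/4}$.

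## 3. Gaussian and bootstrap approximations

### 3.1 Approximation bounds

Let $z_1,\dots,z_N\in\mathbb R^p$ be centered. Write $S_N^z=N^{-1/2}\sum_iz_i$, $\Xi=\mathrm{Cov}(S_N^z)$ and $G\sim\mathcal N(0,\Xi)$. Given the data, the bootstrap sum $S_N^{ez}$ has law $\mathcal N(0,\widehat\Xi)$ for a covariance estimator $\widehat\Xi$. Independent standard normal multipliers correspond to
$$\widehat\Xi=\frac1N\sum_{i=1}^N(z_i-\bar z)(z_i-\bar z)^\top.\tag{3.1}$$
Define
$$\rho(X,X')=\sup_{A\in\mathcal A_{\rm sp}(s,\mathcal I)}|\mathbb P(X\in A)-\mathbb P(X'\in A)|.$$
Let $\rho_N=\rho(S_N^z,G)$, and let $\rho_N^B=\rho(S_N^{ez},G)$, computed conditionally on the data.

We use the following conditions, where $B_N\ge1$, $0<b\le1$ and $K_1,K_2,\gamma>0$.

- **(Subexp)** $\mathbb E\exp(|z_{ij}|/B_N)\le2$ for all $i,j$.
- **(Moment-$R$)** The supports can be split into $R$ groups with the following property. If $v$ is supported in $J_q\cup J_{q'}$, where $J_q$ and $J_{q'}$ are in the same group and possibly equal, then $v^\top\Xi v\ge b^2\|v\|_2^2$.
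- **(NED)** There are independent innovations $(\varepsilon_k)_{k\in\mathbb Z}$ such that, for all $i,j$ and $m\ge1$,
$$\|z_{ij}-\mathbb E(z_{ij}\mid\varepsilon_{i-m},\dots,\varepsilon_i)\|_{L^2}\le K_1B_N\exp(-K_2m^\gamma).$$

With $R=Q$, the second condition is Condition (Moment) of Zhang and Chan, which allows different supports to be perfectly correlated. With $R=1$, it asks for nondegeneracy on all pairs of supports. Condition (NED) is geometric near-epoch dependence. It covers independent data and the autoregressions in their simulations.

Put $\ell=\log(epNB_N)$.

**Theorem 2.** Under (Subexp), (Moment-$R$) and (NED),
$$\rho_N\le C\left\{\frac{B_N^2N_*\log(eR)}{N}\right\}^{1/4}\ell^{3+1/(2\gamma)},$$
where $C$ depends only on $b,K_1,K_2,\gamma$. For independent data, the last factor can be replaced by $\ell^3$, and $C$ depends only on $b$.

**Theorem 3.** Assume (Moment-$R$).

(a) Let the data be arbitrary, let $\widehat\Xi$ be positive semidefinite, and put $x=b^{-2}s\log(eR)\|\widehat\Xi-\Xi\|_{\max}$. If $0<x\le1$, then $\rho_N^B\le C\sqrt{\Lambda x}\log(e/x)$, with $C$ universal.

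(b) Let the data be independent and satisfy (Subexp), and let $\widehat\Xi$ be given by (3.1). With probability at least $1-1/N$,
$$\rho_N^B\le C\left\{\frac{B_N^2N_*\log(eR)}{N}\right\}^{1/4}\ell^{3},$$
where $C$ depends only on $b$.

**Remark 2** (Polynomially many supports). Suppose that $B_N$ is bounded and $\log Q=O(\ell)$. Taking $R=Q$, the bounds of Theorems 2 and 3(b) vanish once $N\gg s^2$, up to powers of $\ell$. Theorem 3(a) applies to kernel estimators under any temporal dependence. It needs $\|\widehat\Xi-\Xi\|_{\max}\ll s^{-3/2}$ up to logarithms, where Theorem 2 of Zhang and Chan needs $s^{-3}$.

**Remark 3** (Source of the improvement). The proof never counts facets. It compares $S_N^z$ with two dilations of $G$, by factors of roughly $1\pm\sqrt{s/N}$. By Theorem 1(a), such a dilation changes probabilities by at most about $\Lambda\sqrt{s/N}$. Finally, $s\Lambda^2$ equals $N_*$ up to a logarithm.

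### 3.2 Lower bounds

Both examples below have independent observations, $\Xi=I$, $B_N=4$ and $b=R=1$.

**Theorem 4.**

(a) Let $s$ be a power of two, let $N$ be a multiple of $s$, and let $\mathcal I$ contain a set of size $s$. There are observations for which $\rho_N\ge1-CN/s^2$, with $C$ universal.

(b) Arrange the coordinates as a matrix with $k$ bands of $d$ rows, each row having length $g$. Let $\mathcal I$ consist of the unions of one row from each band, so that
$$s=kg,\qquad p=sd,\qquad Q=d^k.$$
Let the $z_i$ be i.i.d. $\mathcal N(0,I_p)$, and use (3.1). If $N\to\infty$ and $N=o\{s^2\min(k,d)\}$, then $\rho_N^B\to1$ in probability.

**Remark 4** (Sharpness). In part (b), $N_*\le s^2\min(k,d)\log(ed)$. Theorems 3(b) and 4(b) therefore match up to logarithms for all $k,d,g$. Since $\rho_N=0$ in this example, the bootstrap also fails to approximate the law of $S_N^z$ itself.

The case $k=d=1$ embeds in every collection that contains a set of size $s$. The case $g=1$ embeds in the collection of all $s$-subsets, whose bootstrap threshold is thus $\min(s^3,sp)$ up to logarithms. For a square matrix, aligning the supports with rows and columns saves one full power of $s$.

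## 4. Theoretical properties of mode-specific tests

Under the null hypothesis, let $\mathbf X_i=\mathbf M+\mathbf E_i\in\mathbb R^{p_1\times p_2}$. Set $\kappa_{ni}=-\sqrt{(N-n)/n}$ for $i\le n$ and $\kappa_{ni}=\sqrt{n/(N-n)}$ for $i>n$. The CUSUM matrix and its bootstrap version are
$$\mathbf C_n=N^{-1/2}\sum_i\kappa_{ni}\mathbf X_i,\qquad 
\mathbf C_n^*=N^{-1/2}\sum_ie_i\kappa_{ni}(\mathbf X_i-\bar{\mathbf X}_{ni}).$$
Here the $e_i$ are i.i.d. standard normal, and $\bar{\mathbf X}_{ni}$ is the sample mean over whichever of $\{1,\dots,n\}$ and $\{n+1,\dots,N\}$ contains $i$.

For $1\le\nu\le N/2$ and real-valued convex functions $f_{nj},g_{nk}$, define
$$T=\max_{\nu\le n\le N-\nu}\max\left\{\max_jf_{nj}([\mathbf C_n]_{j:}),\ \max_kg_{nk}([\mathbf C_n]_{:k})\right\}.$$
Define $T^*$ in the same way from $\mathbf C_n^*$.

**Theorem 5.** Let the $\mathbf E_i$ be independent and centered, with $\mathbb E\exp(|\mathbf E_{ijk}|/D_N)\le2$ for some $D_N\ge1$. Suppose that every row and every column of every $\mathbf E_i$ has covariance at least $b^2I$. Then, with probability at least $1-1/N$, simultaneously for all choices of the convex functions,
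$$\sup_t|\mathbb P(T\le t)-\mathbb P(T^*\le t\mid\mathbf X)|
\le C\left\{\frac{D_N^2\max(p_1,p_2)^2}{\nu}\right\}^{1/4}\log^{7/2}(ep_1p_2ND_N),$$
where $C$ depends only on $b$.

**Remark 5** (General aggregation). The theorem covers the row, column and maximum statistics of Zhang and Chan. It also covers the $l_q$ aggregation, $q\ge1$, that they propose for future work, and norms of the largest entries within a row. For bounded $D_N$ and $\nu\asymp N$, rows and columns may have length $N^{1/2}$ up to logarithms. Their size guarantee, which permits $\alpha$-mixing errors, allows at most $N^{2/39}$.

## 5. Discussion

The size of the support collection has a polynomial effect on the sample size needed for uniform bootstrap approximation. Several questions remain open.

First, our results identify the range of validity, not the rate. We do not claim that the exponent $1/4$ is optimal, and for fixed $s$ the recent rectangle bounds are faster. We also do not know whether the factor $\log(eR)$ is needed.

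Second, Theorem 2 assumes near-epoch dependence and does not cover general $\alpha$-mixing. The matching bootstrap bounds are for independent data.

Third, the lower bounds concern uniform approximation. The offending set in Theorem 4(b) depends on the data, and a particular statistic may need fewer observations. For the Gaussian approximation alone, we prove only that $s^2$ observations are necessary. This is sharp up to logarithms for polynomially many supports.

## Supplementary Material

Throughout, $\|w\|_\Sigma=(w^\top\Sigma w)^{1/2}$, and $\preceq$ denotes the semidefinite order.

### S1. Proof of Theorem 1

We partition the complement of $A$ by the first violated constraint, as Kane (2014) does for half-spaces. The prisms in (b) and the use of random polytopes in (c) go back to Nazarov (2003). The quantity $D(A)$ below is the total convex influence studied by De et al. (2023).

By monotone limits, we may assume that there are finitely many $u_j$.

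*Part (a).* Put $D(A)=\int_A(p-\|x\|^2)\,d\Phi$. A change of variables gives
$$\lambda\frac{d}{d\lambda}\Phi(\lambda A)=D(\lambda A).$$
The class is closed under dilation, so it suffices to show $|D(A)|\le4\Lambda$. Cauchy–Schwarz gives $|D(A)|\le\sqrt{2p}$.

We need two facts. First, if $T\subset\mathbb R^n$ is convex and $w=\Phi(T)$, then
$$\int_T(\|x\|^2-n)\,d\Phi\le2w\log(1/w).\tag{S.1}$$
Indeed, the standard Gaussian conditioned on $T$ has covariance at most $I$ (Brascamp and Lieb, 1976). Its mean $\mu$ satisfies $e^{\|\mu\|^2}\le e^{\|\mu\|^2/2}/w$, by Jensen's inequality applied to $e^{\mu^\top x}$. These give (S.1). In particular, $D(A)\ge-2/e$.

Second, if $\xi\sim\chi_n^2$ and $T$ is any event of probability $w$, then
$$\mathbb E(\xi-n\mid T)\le2\sqrt{n\log(1/w)}+2\log(1/w).\tag{S.2}$$
This follows from Jensen's inequality and $\log\mathbb Ee^{t(\xi-n)}\le nt^2/(1-2t)$, by optimizing over $0<t<1/2$.

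Write $A=\bigcap_qA_q$, where $A_q$ collects constraints with normals in $E_q$. Let
$$T_q=(A_1\cap\dots\cap A_{q-1})\setminus A_q,\qquad w_q=\Phi(T_q).$$
Then $D(A)=\sum_q\int_{T_q}(\|x\|^2-p)\,d\Phi$. In the $q$th integral, write $x=y+y'$ with $y\in E_q$ and $y'\in E_q^\perp$.

The contribution of $\|y\|^2-\dim E_q$ is controlled by (S.2). For fixed $y$, membership in $A_q$ is already decided. The section of $T_q$ is therefore either empty or a section of $A_1\cap\dots\cap A_{q-1}$, so it is convex. By (S.1) and concavity of $w\log(1/w)$, the contribution of $\|y'\|^2-\dim E_q^\perp$ is at most $2w_q\log(1/w_q)$.

Let $H=\sum_qw_q\log(1/w_q)\le\log(Q+1)$. Summing and using Cauchy–Schwarz gives $D(A)\le2\sqrt{sH}+4H$. This proves (a).

*Part (b).* Suppose that $A$ has nonempty interior, and discard redundant constraints. Let $\sigma_j$ be the Gaussian surface measure of facet $j$. The divergence theorem gives $\sum_ja_j\sigma_j=D(A)$.

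Consider the prisms $\{y+tu_j:t>0\}$, with $y$ in the relative interior of facet $j$. They are disjoint, because $y$ is the point of $A$ nearest to $y+tu_j$. Hence
$$\sum_j\sigma_j\int_0^\infty e^{-a_jt-t^2/2}\,dt\le1.$$
The integral is at least $1+|a_j|$ when $a_j<0$, and at least $1/(1+a_j)$ when $a_j\ge0$. Thus $\sum_{a_j<0}(1+|a_j|)\sigma_j\le1$. For $P=\sum_{a_j\ge0}\sigma_j$, Cauchy–Schwarz gives
$$P^2\le\sum_{a_j\ge0}(1+a_j)\sigma_j\le P+D(A)+1.$$
The surface area is therefore at most $2+\sqrt{4\Lambda+1}\le5\sqrt\Lambda$.

The same bound holds for each $A^r$ with nonempty interior. The gradient of $\max_j(u_j^\top x-a_j)$ has norm one almost everywhere, so the coarea formula gives (b).

*Part (c).* Choose $q$ uniformly. Let $u\in E_q$ have independent uniform coordinates $\pm s^{-1/2}$ in a fixed orthonormal basis, and let $\pi$ be the resulting law of $u$. Put
$$r^2=\max\{\sqrt{s\log(eQ)},\log(eQ)\},\qquad Z(x)=\sum_u\pi_ue^{ru^\top x-r^2/2}.$$
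Under $\Phi$, we have $\mathbb EZ=1$ and
$$\mathbb EZ^2\le1+Q^{-1}\cosh^s(r^2/s)\le1+Q^{-1}e^{\min\{r^4/(2s),\,r^2\}}\le1+e.$$
By the Paley–Zygmund and Markov inequalities, $\mathbb P(1/2\le Z\le32)\ge1/32$.

With independent standard exponentials $\mathcal E_u$, define
$$A=\{x:\pi_ue^{ru^\top x-r^2/2}\le\mathcal E_u\text{ for all }u\}.$$
Then $\mathbb P(x\in A^h)=\exp\{-e^{-rh}Z(x)\}$. Hence
$$\mathbb E\{\Phi(A^{1/r})-\Phi(A)\}=\mathbb E(e^{-Z/e}-e^{-Z})\ge c.$$
By the coarea formula, some realization of some $A^h$ has surface area at least $cr$. ∎

### S2. Comparison tools

**Reduction to polyhedra.** In the definition of $\rho$, it suffices to consider sets $\{F\le0\}$ with
$$F(x)=\max_{j\le n}(v_j^\top x-a_j),$$
where each $v_j\ne0$ is supported in some $J_q$. To see this, take a compact subset $K$ of a given set $A$ that nearly exhausts $A$ under both laws. The set $\bigcap_q\{x:x_{J_q}\in\mathrm{conv}(K_{J_q})\}$ lies between $K$ and $A$, and it is a decreasing limit of such polyhedra.

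Let $G\sim\mathcal N(0,\Sigma)$, where $\Sigma$ satisfies (Moment-$R$). Normalize $\|v_j\|_\Sigma=1$, so that $\|v_j\|_2\le1/b$. Theorem 1, with $u_j=\Sigma^{1/2}v_j$, gives
$$|\mathbb P\{F(\lambda G)\le r\}-\mathbb P\{F(G)\le0\}|\le4\Lambda|\log\lambda|+5\sqrt\Lambda\,|r|.\tag{S.3}$$
The function $F$ is $1/b$-Lipschitz. Combining Chebyshev's inequality with (S.3) and optimizing over $r$, we obtain, for any coupling of $X$ and $X'$,
$$\rho(X',G)\le\rho(X,G)+C\left(\Lambda b^{-2}\,\mathbb E\|X-X'\|_2^2\right)^{1/3}.\tag{S.4}$$

**A martingale version of Slepian's inequality.** Write $X\le_\eta X'$ if $\mathbb P(X>r+\eta)\le\mathbb P(X'>r)+\eta$ for all $r$. The next proof uses the smooth maximum, as in Chatterjee (2005).

**Lemma 1.** Let $Y$ be a continuous martingale in $\mathbb R^n$ on $[0,2]$, with $Y_0=0$ and $d\langle Y\rangle_t=\Omega_t\,dt$ for a bounded $\Omega$. Let $\Omega_t^\circ$ be deterministic, symmetric, bounded and piecewise continuous, with $\int_t^2\Omega^\circ\succeq0$ for all $t$. Let $W\sim\mathcal N(0,\int_0^2\Omega^\circ)$ and $D_t=\Omega_t-\Omega_t^\circ$.

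Suppose that $\max_j|D_{t,jj}|\le d_t$, where $d_t$ is deterministic and $\int_0^2d_t\,dt\le h^2$ for some $h\in(0,1]$. If $D_{t,jj}+D_{t,kk}-2D_{t,jk}\le0$ for all $j,k,t$, then
$$\max_j(Y_{2,j}-a_j)\le_\eta\max_j(W_j-a_j),\qquad\eta=2h\log(e/h).$$
If these quantities are all nonnegative, the conclusion holds with the two sides exchanged.

*Proof.* Let $g(t)=(1+e^{-t/h})^{-1}$, so that $|g''|\le g'/h$. For $\beta\ge1/h$, put
$$f(y)=g\Big(\beta^{-1}\log\sum_je^{\beta(y_j-a_j)}-r\Big).$$
With $\pi_j$ denoting the softmax weights,
$$f_j=g'\pi_j,\qquad f_{jk}=(g''-\beta g')\pi_j\pi_k\quad(j\ne k),\qquad\sum_kf_{jk}=g''\pi_j.$$
Thus $f_{jk}\le0$ for $j\ne k$, and $|\sum_kf_{jk}|\le f_j/h$. Both properties pass to $U(t,\cdot)$, the convolution of $f$ with $\mathcal N(0,\int_t^2\Omega^\circ)$. Gaussian interpolation gives $\partial_tU=-\frac12\langle\Omega_t^\circ,\nabla^2U\rangle$.

In the first case of the lemma,
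$$\sum_{j,k}D_{jk}U_{jk}
=\sum_jD_{jj}\sum_kU_{jk}-\frac12\sum_{j\ne k}U_{jk}(D_{jj}+D_{kk}-2D_{jk})
\le\frac{d_t}{h}\sum_jU_j.$$
Put $c_t=(2h)^{-1}\int_t^2d_u\,du\le h/2$. By Itô's formula, $U(t,Y_t+c_t\mathbf 1)$ is a supermartingale. Let $\beta\to\infty$. With an independent standard logistic variable $L$, we obtain
$$\mathbb P\{\max_j(Y_{2,j}-a_j)+hL>r\}\le\mathbb P\{\max_j(W_j-a_j)+hL+h/2>r\}.$$
Each tail of $L$ beyond $\log(1/h)$ has probability at most $h$, which gives the claim. In the second case, $U(t,Y_t-c_t\mathbf 1)$ is a submartingale, and the argument is the same. ∎

**Lemma 2.** Let $\Sigma=\Sigma_1+\Sigma_2$ satisfy (Moment-$R$), where $0\preceq\Sigma_1\preceq\Sigma_2$, and let $G\sim\mathcal N(0,\Sigma)$. For a continuous probability density $\omega$ on $[0,1]$, put
$$\bar\Gamma_t=\omega(t)\Sigma_1\quad(0\le t<1),\qquad\bar\Gamma_{1+t}=\omega(t)\Sigma_2\quad(0\le t\le1).$$
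Let $M$ be a continuous martingale with $M_0=0$ and $d\langle M\rangle_t=\Gamma_t\,dt$. Suppose that, for some $\epsilon,\kappa\ge0$ and all $t$ and $w$,
$$|w^\top(\Gamma_t-\bar\Gamma_t)w|\le\epsilon\|w\|_{\bar\Gamma_t}^2+\kappa\|w\|_1^2.\tag{S.5}$$
If $x=\epsilon+b^{-2}s\kappa\log(eR)$ lies in $(0,1]$, then $\rho(M_2,G)\le C\sqrt{\Lambda x}\log(e/x)$.

*Proof.* We may assume $\Lambda x\le1/20$, and hence $x\le1/20$. Fix $F$ as above, and assign each $v_j$ to the group of one support containing it. Let $V$ have rows $v_j^\top$. Define the positive semidefinite matrix $O$ by $O_{jk}=1$ if $j$ and $k$ are in the same group, and $O_{jk}=0$ otherwise.

Put $\tau=2s\kappa/b^2$. Then $\kappa\|v_j\|_1^2\le\tau/2$. For $w=v_j-v_k$, Condition (Moment-$R$) gives
$$\kappa\|w\|_1^2\le\begin{cases}\tau\|w\|_\Sigma^2,&O_{jk}=1,\\2\tau,&O_{jk}=0.\end{cases}\tag{S.6}$$

*Upper comparison.* Take
$$Y=VM,\qquad\Omega_t^\circ=V\{(1+\epsilon)\bar\Gamma_t+\tau\Sigma\}V^\top+\tau O.$$
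By (S.5) and (S.6), the first sign condition of Lemma 1 holds. The total Gaussian covariance is $\lambda_+^2V\Sigma V^\top+2\tau O$, where $\lambda_+^2=1+\epsilon+2\tau$.

*Lower comparison.* Let $Y$ be $VM$ plus an independent Brownian motion with covariance rate $\tau O$. Put
$$\vartheta=\int_0^1\{(1-\epsilon)\omega(t)-2\tau\}_+\,dt\in[1-\epsilon-2\tau,\ 1-\epsilon].$$
Take $\Omega_t^\circ=VH_tV^\top$, where
$$H_t=(1-\epsilon)\bar\Gamma_t-3\tau\Sigma+(1-\epsilon-\vartheta)\Sigma_2\quad(t<1),\qquad
H_{1+t}=\{(1-\epsilon)\omega(t)-2\tau\}_+\Sigma_2.$$
Since $\Sigma_2\preceq\Sigma\preceq2\Sigma_2$, we have, for all $t$ and $w$,
$$w^\top H_tw\le\{(1-\epsilon)\|w\|_{\bar\Gamma_t}^2-\tau\|w\|_\Sigma^2\}_+.$$
Together with (S.5), (S.6) and $\Gamma_t\succeq0$, this gives the second sign condition.

For $t<1$, we have $\int_t^2H\succeq(\vartheta/2-3\tau)\Sigma\succeq0$, and for $t\ge1$ positivity is clear. Finally, $\int_0^2H=\lambda_-^2\Sigma$, where $\lambda_-^2=1-\epsilon-3\tau\ge1/2$.

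*Conclusion.* In both comparisons, the diagonal discrepancy is at most $2\epsilon\omega+5\tau$ on each unit interval. Lemma 1 therefore applies with $h=\sqrt{20x}$.

The added noise consists of at most $R$ normal variables of variance $2\tau$. With probability at least $1-h$, all of them are bounded in absolute value by $2\sqrt{\tau\log(2R/h)}\le Ch\log(e/h)$. Hence
$$F(\lambda_-G)\le_\eta F(M_2)\le_\eta F(\lambda_+G),\qquad\eta=C\sqrt x\log(e/x).$$
By (S.3), the error on $\{F\le0\}$ is at most $C(\eta\sqrt\Lambda+\Lambda x)$. This proves the lemma. ∎

We will use the following consequence. Suppose that, in place of (S.5),
$$\big|\|w\|_{\Gamma_t}-\|w\|_{\bar\Gamma_t}\big|\le\delta\|w\|_1\quad\text{for all }t,w,\tag{S.7}$$
where $\delta\ge N^{-1/2}$. Then (S.5) holds for every $\epsilon\in(0,1]$, with $\kappa=2\delta^2/\epsilon$. Choose $\epsilon=b^{-1}\delta\sqrt{s\log(eR)}$, so that $x=3\epsilon$. Since $Q\le p^s$, we have $s\Lambda^2\le4\ell N_*$. Therefore
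$$\rho(M_2,G)\le C_b\,\ell^{5/4}\{\delta^2N_*\log(eR)\}^{1/4}.\tag{S.8}$$
If $3\epsilon>1$, this bound is trivial.

**A covariance estimate.** The next lemma uses the covering method of Rudelson and Vershynin (2008), localized in the spirit of Srebro et al. (2010).

**Lemma 3.** Let $\mu_1,\dots,\mu_n$ be independent random probability measures on $[-K,K]^p$, and put $\Gamma=\sum_i\int uu^\top\mu_i(du)$. For $k\ge\log(e^2np)$, with probability at least $1-e^{-k}$,
$$\big|\|w\|_\Gamma-\|w\|_{\mathbb E\Gamma}\big|\le CKk^2\|w\|_1\quad\text{for all }w.$$

*Proof.* Take $K=1$ and restrict to $\|w\|_1\le1$. Draw $U_i$ independently from $\mu_i$. Put
$$\hat q(w)=\sum_i(w^\top U_i)^2,\qquad q=\mathbb E\hat q,\qquad\xi=\sup_w|\hat q^{1/2}-q^{1/2}|.$$
By the conditional Minkowski inequality, the quantity to be bounded is at most $\mathbb E(\xi^2\mid\mu_1,\dots,\mu_n)^{1/2}$. By Markov's inequality, it suffices to prove $\|\xi\|_{L^k}\le Ck^2$.

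Since $\mathrm{Var}\,\hat q\le q$, we have $|\mathbb E\hat q^{1/2}-q^{1/2}|\le1$. Take independent copies $U_i'$ and independent signs $\epsilon_i$, and set
$$c_i(w)=(w^\top U_i)^2-(w^\top U_i')^2,\qquad r(w)^2=\hat q(w)+\hat q'(w)\le2n.$$
Swapping $U_i$ and $U_i'$ leaves $r$ unchanged. Symmetrization therefore gives
$$\|\xi\|_{L^k}\le1+\Big\|\sup_w\Big|\sum_i\epsilon_ic_i(w)\Big|\big/r(w)\Big\|_{L^k},$$
with $0/0=0$. The ratio is at most one when $r(w)\le1$.

Condition on both samples, and let $|w|_U=\max_i(|w^\top U_i|\vee|w^\top U_i'|)$. On the set $\{r\le r_0\}$,
$$\|c(w)\|_2\le r_0,\qquad\|c(w)-c(w')\|_2\le4r_0|w-w'|_U.$$
Each $w$ is the mean of a random vector that is either zero or a signed coordinate vector. By Hoeffding's inequality, for $t\le1$, some average of $\lceil2t^{-2}\log(5n)\rceil$ such vectors is within $t$ of $w$ in $|\cdot|_U$. The $\ell_1$ ball thus has metric entropy at most $Ck^2/t^2$ in this seminorm.

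Dudley's integral, truncated at Euclidean scale $r_0/\sqrt n$, bounds the expected supremum of $|\sum_i\epsilon_ic_i|$ over $\{r\le r_0\}$ by $Cr_0k^2$. This supremum is a convex $r_0$-Lipschitz function of the signs. It therefore has sub-Gaussian deviations of order $r_0$ (Ledoux and Talagrand, 1991, Chapter 4), and its $L^k$ norm is also at most $Cr_0k^2$. Taking the maximum over the $O(k)$ dyadic values of $r_0$ costs a constant factor in $L^k$. ∎

### S3. Proof of Theorem 2

We embed the summands in martingales that run in parallel, following Eldan et al. (2020). The conditioning on separated blocks is adapted from Berkes et al. (2014). We may assume that $N$ exceeds a constant depending on $b$.

*Step 1: truncation.* Clip each coordinate of $z_i$ at $\pm K$, where $K=30B_N\ell$. Take the conditional expectation given $\varepsilon_{i-m},\dots,\varepsilon_i$, with $m=\lceil C\ell^{1/\gamma}\rceil$, and center it. For independent data, take $\varepsilon_i=z_i$ and $m=1$. At an arbitrarily small further cost in $L^2$, we may replace each innovation in this conditioning by a finitely valued function of itself.

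The resulting vectors satisfy $|\tilde z_{ij}|\le2K$ and $\|z_{ij}-\tilde z_{ij}\|_{L^2}\le e^{-10\ell}$. Let $\tilde S$ be their normalized sum and $\tilde\Xi$ its covariance. Then $\mathbb E\|S_N^z-\tilde S\|_2^2\le e^{-19\ell}$. The same bound holds for a Gaussian pair $(G,\tilde G)$ with the covariance of $(S_N^z,\tilde S)$.

*Step 2: conditional independence.* Let $\eta_k$ be the block of innovations with indices $(k-1)m+1,\dots,km$. Let $Y_k$ be the part of $\tilde S$ with these indices, which is zero if none lies in $\{1,\dots,N\}$. Then $Y_k$ is a function of $(\eta_{k-1},\eta_k)$.

Choose $c_l$ uniformly from $\{3l,3l+1\}$, independently of each other and of the innovations. The pairs $\zeta_l=(c_l,\eta_{c_l})$ are independent; let $\mathcal G$ be the σ-field they generate. Put $h_k(\eta_k)=\mathbb E(\tilde S\mid\eta_k)$. No two selected blocks are adjacent, so $\tilde S=\sum_lV_l+\sum_lW_l$, where
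$$V_l=h_{c_l}(\eta_{c_l}),\qquad W_l=\sum_{c_l<k\le c_{l+1}}\{Y_k-\mathbb E(Y_k\mid\mathcal G)\}.$$

The $V_l$ are independent and centered. Given $\mathcal G$, the $W_l$ are independent and centered, and the law of $W_l$ depends only on $(\zeta_l,\zeta_{l+1})$. All entries are bounded by $16Km/\sqrt N$, and at most $3N$ indices $l$ contribute.

Each block is selected with probability at most $1/2$. Bessel's inequality therefore gives
$$\Xi_1:=\sum_l\mathrm{Cov}(V_l)\preceq\tfrac12\sum_k\mathrm{Cov}\{h_k(\eta_k)\}\preceq\tfrac12\tilde\Xi.$$
Hence $\Xi_1\preceq\Xi_2$, where $\Xi_2:=\tilde\Xi-\Xi_1=\sum_l\mathbb EW_lW_l^\top$.

*Step 3: embedding.* From any law $\mu$ on a finite set, one can start the neutral Wright–Fisher diffusion (Ethier and Kurtz, 1986, Chapter 10). It is a continuous martingale $\mu_t$ in the probability simplex, with
$$d\langle\mu(x),\mu(y)\rangle_t=\mu_t(x)\{\mathbb I(x=y)-\mu_t(y)\}\,dt.$$
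For a vector-valued $f$, the martingale $\int f\,d\mu_t$ has quadratic variation rate $\mathrm{Cov}_{\mu_t}(f)$. Since $\int ff^\top d\mu_t$ is also a martingale,
$$\mathbb E\,\mathrm{Cov}_{\mu_t}(f)=e^{-t}\mathrm{Cov}_\mu(f).$$
A point $X$ drawn from $\mu_T$ has law $\mu$, and
$$\mathbb E\Big\|f(X)-\int f\,d\mu_T\Big\|_2^2=e^{-T}\,\mathrm{tr}\,\mathrm{Cov}_\mu(f).$$

Set $T=20\ell$. On $[0,1]$, run independent diffusions at speed $T$, started from the laws of the $\zeta_l$. Let $M_t$ be the sum of the current means of the $V_l$. At time $1$, draw each $\zeta_l$ from its terminal measure.

On $[1,2]$, run conditionally independent diffusions at speed $T$, started from the conditional laws of the $W_l$, and add their current means to $M_1$. These means start at zero, so $M$ is a continuous martingale. Drawing the $W_l$ at time $2$ gives a copy of $\tilde S$ with $\mathbb E\|\tilde S-M_2\|_2^2\le2e^{-T}\mathrm{tr}\,\tilde\Xi$.

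The rate $\Gamma_t$ of $M$ has expectation $\bar\Gamma_t$ of the form in Lemma 2, with
$$\Sigma_a=(1-e^{-T})\Xi_a\quad(a=1,2),\qquad\omega(t)=\frac{Te^{-Tt}}{1-e^{-T}}.$$
By Step 1, $\Sigma=\Sigma_1+\Sigma_2$ satisfies (Moment-$R$) with $b/2$ in place of $b$.

*Step 4: concentration.* For fixed $t$, $\Gamma_t/T$ is a sum over $l$ of matrices $\int uu^\top\mu_l'(du)$, where $\mu_l'$ is supported in $\{\|u\|_\infty\le32Km/\sqrt N\}$. The measures with even $l$ are independent, as are those with odd $l$.

Apply Lemma 3 to each family with $k=20\ell$, and combine the two bounds by the triangle inequality in $\mathbb R^2$. With probability at least $1-2e^{-20\ell}$, the inequality (S.7) holds at time $t$ with
$$\delta=CB_Nm\,\ell^{7/2}N^{-1/2}.$$
At times when it fails, replace $dM_t$ by $\bar\Gamma_t^{1/2}dB_t$, for an independent Brownian motion $B$. The new martingale $M'$ satisfies (S.7) at all times.

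Both $\mathrm{tr}\,\Gamma_t$ and $\mathrm{tr}\,\tilde\Xi$ are at most $Ce^{4\ell}$. Hence each of the couplings
$$(S_N^z,\tilde S),\qquad(\tilde S,M_2),\qquad(M_2,M_2'),\qquad\big(G,\sqrt{1-e^{-T}}\,\tilde G\big)$$
has mean squared error at most $Ce^{-10\ell}$. By (S.4), together they contribute $O(N^{-1})$. Applying (S.8) to $M'$ gives
$$\rho_N\le C\sqrt m\,\ell^3\{B_N^2N_*\log(eR)/N\}^{1/4}.\qquad∎$$

### S4. Proof of Theorem 3

Condition on the data. In Lemma 2, take $\Sigma_1=0$, $\Sigma_2=\Xi$, $\omega=1$ and $M_t=\widehat\Xi^{1/2}B_{(t-1)_+}$. Part (a) is the case $\epsilon=0$ and $\kappa=\|\widehat\Xi-\Xi\|_{\max}$.

For part (b), clip the coordinates at $\pm30B_N\ell$. With probability at least $1-1/(3N)$, this changes no observation. It changes each coordinate by at most $e^{-10\ell}$ in $L^2$.

Apply Lemma 3, with $k=20\ell$, to the point masses at the clipped vectors divided by $\sqrt N$. With probability at least $1-2/(3N)$, for all $w$,
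$$\Big|\Big\{N^{-1}\sum_i(w^\top z_i)^2\Big\}^{1/2}-\|w\|_\Xi\Big|\le CB_N\ell^3N^{-1/2}\|w\|_1.$$
Replacing each $z_i$ by $z_i-c_i$ changes the first term by at most
$$\|w\|_1\max_j\Big(N^{-1}\sum_ic_{ij}^2\Big)^{1/2}.\tag{S.9}$$
For $c_i=\bar z$, Bernstein's inequality bounds this maximum by $CB_N\ell N^{-1/2}$, with probability at least $1-1/(3N)$. Thus (S.7) holds with $\delta=CB_N\ell^3N^{-1/2}$, and (S.8) completes the proof. ∎

### S5. Proof of Theorem 4

*Part (a).* Obstructions at $N\asymp s^2$ go back to Portnoy (1986); we give a short example. It suffices to take $p=s$, since other coordinates can be filled with independent standard normals.

Let $h_1,\dots,h_s$ be the rows of a Hadamard matrix. Put $z_i=\xi_ih_l$ for $i\equiv l\pmod s$, where the $\xi_i+1$ are independent standard exponentials. Then $\Xi=I$.

With $m=N/s$, the coordinates $x_l=h_l^\top S_N^z/\sqrt s$ are independent standardized Gamma$(m)$ variables. Their eighth moments are bounded uniformly in $m$, and
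$$\mathbb E(1+x_l)^4=10+8m^{-1/2}+6m^{-1}.$$
The Gaussian value is $10$. Consider the convex set $\{\sum_l(1+x_l)^4\le10s+4sm^{-1/2}\}$. By Chebyshev's inequality, it has Gaussian probability at least $1-Cm/s$, and it contains $S_N^z$ with probability at most $Cm/s$. Since $m/s=N/s^2$, this proves (a).

*Part (b).* We tilt the random polytope of Section S1 toward directions whose variance is overestimated. The second moment computation is that of the spiked Wishart model (Perry et al., 2018).

Write $N\widehat\Xi=\sum_{i<N}y_iy_i^\top$ with independent standard Gaussian $y_i$, and represent $S_N^{ez}$ as $N^{-1/2}\sum_{i<N}e_iy_i$. Rotate the $y_i$ by an orthogonal matrix whose first row is $e/\|e\|$. This shows that $(S_N^{ez},\widehat\Xi)$ has the law of $(\lambda y_1,\widehat\Xi)$, where $N\lambda^2\sim\chi_{N-1}^2$ is independent of the $y_i$.

Let $v$ have a uniformly chosen support in $\mathcal I$, with independent uniform entries $\pm s^{-1/2}$ on it. Put $\varrho=v^\top v'$ for an independent copy $v'$. Then
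$$\mathbb Ee^{t\varrho}=\big[1+d^{-1}\{\cosh^g(t/s)-1\}\big]^k.$$
This is at most $e^{t^2/(2s)}$ for all $t$, and at most $e^{t^2/(sd)}$ when $t^2\le sk$. With $L=\sqrt{s\min(k,d)}$, it follows that
$$\mathbb Ee^{L|\varrho|}\le2e,\qquad\mathbb Ee^{c\varrho^2}\le(1-2c/s)^{-1/2}\quad(0\le c<s/2).\tag{S.10}$$

The assumptions imply $s\to\infty$. Put $\theta=\iota\min(1,\sqrt{s/N})$ and $r^2=\iota L$, where $\iota\to0$ so slowly that $r^2\theta\to\infty$ and $\theta\sqrt N\to\infty$. By (S.10) and the Cauchy–Schwarz and Jensen inequalities,
$$\mathbb E\exp(8r^2|\varrho|+N\theta^2\varrho^2)\to1.\tag{S.11}$$

Let $\psi_\mu$ be the density of $\mathcal N(\mu,1+\theta)$ relative to $\mathcal N(0,1)$. Equivalently, $\psi_\mu(t)=\mathbb Ee^{at-a^2/2}$ with $a\sim\mathcal N(\mu,\theta)$. For standard Gaussian $y$ and fixed $v,v'$, with $a'$ an independent copy of $a$,
$$\mathbb E\,\psi_\mu(v^\top y)\psi_\mu(v'^\top y)=\mathbb Ee^{\varrho aa'}
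=(1-\theta^2\varrho^2)^{-1/2}\exp\Big(\frac{\mu^2\varrho}{1-\theta\varrho}\Big).\tag{S.12}$$
Define
$$Z(x)=\mathbb E_v\Big[e^{rv^\top x-r^2/2}\prod_{i<N}\psi_0(v^\top y_i)\Big].$$
Since $\log\psi_0(t)$ is affine in $t^2$, the function $Z$ depends on the data only through $\widehat\Xi$.

For independent $G$, we have $\mathbb EZ(G)=1$. By (S.11) and (S.12), $\mathbb EZ(G)^2\to1$. Hence $Z(G)\to1$ in probability.

For the bootstrap sum, condition on a value of $\lambda$ with $|\lambda^2-1|\le\theta/4$. This event has probability tending to one. We have $e^{\lambda rt-r^2/2}\psi_0(t)=H\psi_\mu(t)$, where, for $\theta\le1/2$,
$$\mu=\lambda r(1+\theta)\le2r,\qquad H=e^{r^2\{\lambda^2(1+\theta)-1\}/2}\ge H_0:=e^{r^2\theta/4}.$$
The variable $Z(\lambda y_1)/H$ has mean one, and by (S.12) its second moment is bounded by the left side of (S.11). So it also tends to one in probability.

Put $f=\exp(-Z/\sqrt{H_0})$. Since $H_0\to\infty$, we get $\mathbb Ef(G)-\mathbb Ef(S_N^{ez})\to1$. Given the data, there are constants $c_v>0$ such that
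$$f(x)=\prod_v\exp(-c_ve^{rv^\top x})=\mathbb P\{c_ve^{rv^\top x}\le\mathcal E_v\text{ for all }v\},$$
where the $\mathcal E_v$ are independent standard exponentials. Thus $f$ is a mixture of indicators of sets in $\mathcal A_{\rm sp}(s,\mathcal I)$. It follows that $\mathbb E\rho_N^B\to1$. ∎

### S6. Proof of Theorem 5

Let $z_i$ stack the vectors $\kappa_{ni}\mathrm{vec}(\mathbf E_i)$ over $\nu\le n\le N-\nu$. Since $\sum_i\kappa_{ni}=0$, the sum $S_N^z$ stacks the CUSUM matrices.

The event $\{T\le t\}$ corresponds to a set in $\mathcal A_{\rm sp}(s,\mathcal I)$ with $s=\max(p_1,p_2)$ and $Q\le N(p_1+p_2)$. Condition (Subexp) holds with $B_N=D_N\sqrt{N/\nu}$. Since $\sum_i\kappa_{ni}^2=N$, Condition (Moment-$R$) holds with $R=Q$. Therefore
$$B_N^2N_*\log(eR)/N\le CD_N^2s^2\ell^2/\nu,\qquad\ell\le C\log(ep_1p_2ND_N).$$
Theorem 2 now bounds the Gaussian approximation error as claimed.

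The bootstrap covariance is $N^{-1}\sum_i(z_i-c_i)(z_i-c_i)^\top$, where $c_i$ stacks $\kappa_{ni}\mathrm{vec}(\bar{\mathbf X}_{ni}-\mathbf M)$. The maximum in (S.9) is at most $\max_{n,i}\|\bar{\mathbf X}_{ni}-\mathbf M\|_{\max}$. By Bernstein's inequality and a union bound, with probability at least $1-1/(3N)$ this is at most
$$CD_N\ell/\sqrt\nu=CB_N\ell/\sqrt N.$$
The proof of Theorem 3(b) thus applies unchanged. The triangle inequality completes the proof. ∎

## References

Ball, K. (1993). The reverse isoperimetric problem for Gaussian measure. *Discrete Comput. Geom.* 10.

Bentkus, V. (2003). On the dependence of the Berry–Esseen bound on dimension. *J. Statist. Plann. Inference* 113.

Berkes, I., Liu, W. and Wu, W. B. (2014). Komlós–Major–Tusnády approximation under dependence. *Ann. Probab.* 42.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22.

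Chang, J., Chen, X. and Wu, M. (2024). Central limit theorems for high dimensional dependent data. *Bernoulli* 30.

Chatterjee, S. (2005). An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. *Ann. Probab.* 45.

Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.

De, A., Nadimpalli, S. and Servedio, R. A. (2023). Gaussian approximation of convex sets by intersections of halfspaces. arXiv:2311.08575.

Eldan, R., Mikulincer, D. and Zhai, A. (2020). The CLT in high dimensions: quantitative bounds via martingale embedding. *Ann. Probab.* 48.

Ethier, S. N. and Kurtz, T. G. (1986). *Markov Processes: Characterization and Convergence*. Wiley.

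Fang, X. and Koike, Y. (2024). Large-dimensional central limit theorem with fourth-moment error bounds on convex sets and balls. *Ann. Appl. Probab.* 34.

*Intrinsic geometry for Gaussian anti-concentration, bootstrap and approximations* (2026). arXiv:2612.24214.

Kane, D. M. (2014). The average sensitivity of an intersection of half spaces. *Proc. STOC*.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Ling, Z. (2026). The multivariate Berry–Esseen theorem with an absolute constant. arXiv:2611.02195.

Lopes, M. E. and Masini, R. (2026). High-dimensional Gaussian and bootstrap approximation: near $1/\sqrt n$ rates with general covariance. arXiv:2611.17923.

Nazarov, F. (2003). On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Lecture Notes in Math.* 1807.

Perry, A., Wein, A. S., Bandeira, A. S. and Moitra, A. (2018). Optimality and sub-optimality of PCA I: spiked random matrix models. *Ann. Statist.* 46.

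Portnoy, S. (1986). On the central limit theorem in $\mathbb R^p$ when $p\to\infty$. *Probab. Theory Related Fields* 73.

Rudelson, M. and Vershynin, R. (2008). On sparse reconstruction from Fourier and Gaussian measurements. *Comm. Pure Appl. Math.* 61.

Srebro, N., Sridharan, K. and Tewari, A. (2010). Smoothness, low noise and fast rates. *Proc. NIPS*.

Yu, M. and Chen, X. (2021). Finite sample change point inference and identification for high-dimensional mean vectors. *J. R. Stat. Soc. B* 83.

Zhang, X. and Chan, K.-S. (2024). Adaptive change point detection with matrix time series: leveraging structured mean shifts. arXiv:2401.17473.

Zhilova, M. (2026). Sharp and explicit Berry–Esseen inequalities over convex sets. arXiv:2611.13106.
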